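# Strongly Consistent Detection of the Closer of Two Classes of Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract** Györfi and Walk decide, with almost surely finitely many errors, which of two nominal distributions is closer in total variation to an arbitrary sampling distribution. We extend their theorem to two nominal classes that are of Vapnik–Chervonenkis type or uniformly integrable. For arbitrary classes of densities, one distance has to exceed the other by a factor, and the smallest factor that works is the golden ratio. The golden ratio is also the optimal almost sure asymptotic factor for selecting a density from an arbitrary class; in expectation the optimal factor is 4/3.

## 1 Composite Hypotheses Defined by Two Classes of VC Type

For distributions $\mu,\nu$ on $\mathbb R^d$ and a nonempty class $\mathcal C$ of distributions, write

$$V(\mu,\nu)=\sup_{A\text{ Borel}}|\mu(A)-\nu(A)|,\qquad V(\mu,\mathcal C)=\inf_{\nu\in\mathcal C}V(\mu,\nu).$$

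The observations $X_1,X_2,\dots$ are i.i.d. with an unknown distribution $\mu$, on which nothing is assumed. The empirical measure of the first $n$ of them is $\mu_n$. Two nominal classes $\mathcal C_0,\mathcal C_1$ determine the half spaces

$$H_j=\{\mu:\ V(\mu,\mathcal C_j)<V(\mu,\mathcal C_{1-j})\},\qquad j=0,1. \tag{1}$$

A test is *strongly consistent* if, for each $\mu\in H_0\cup H_1$, it almost surely (a.s.) errs for only finitely many $n$. This is the discernibility of Dembo and Peres [5]. Györfi and Walk [12, Theorem 22.1] gave such a test when each class consists of one distribution. For larger classes, the minimum distance method of Yatracos [16] and Devroye and Lugosi [8] applies when one distance is more than three times the other.

Throughout, $\mathcal P_n$ is a Borel partition of $\mathbb R^d$ into $m_n$ cells that satisfies the conditions of [12]: $m_n/n\to0$, and the largest diameter of the cells meeting any fixed bounded set tends to zero. For a probability measure $\lambda$ and $h\in L_1(\lambda)$, let $E_nh$ be the function whose value on each cell is the $\lambda$-average of $h$ there. Then

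$$\int|E_nh-h|\,d\lambda\to0. \tag{2}$$

Indeed, this holds for continuous $h$ with compact support, and $E_n$ is a contraction of $L_1(\lambda)$.

It is not enough to minimize the statistic of [12] over each class. Let $\mathcal C_0$ be the nondegenerate normal laws on the line, $\mathcal C_1=\{(\delta_0+\delta_1)/2\}$ and $\mu=\delta_0$. Then $\mu\in H_1$, but on a partition into intervals of positive length a narrow normal law fits $\mu$ arbitrarily well. We shall therefore cut the cells by sets adapted to the classes.

Say that $\mathcal C$ is of *VC type* if for every $\epsilon>0$ there is a countable class $\mathcal A$ of Borel sets, of finite Vapnik–Chervonenkis (VC) dimension, such that

$$V(\nu,\nu')\le\sup_{A\in\mathcal A}\bigl(\nu(A)-\nu'(A)\bigr)+\epsilon\qquad\text{for all }\nu,\nu'\in\mathcal C. \tag{3}$$

The condition does not involve $\mu$, and $\mathcal C$ need not be dominated. Examples follow the proof of Theorem 1. In this section the classes are taken to be analytic (for instance, Borel) in the weak topology, so that the infima below are universally measurable.

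Let $\mathcal C_0$ and $\mathcal C_1$ be of VC type. By taking finite unions and repeating terms, choose countable classes $\mathcal A_1\subseteq\mathcal A_2\subseteq\cdots$ of finite VC dimensions $v_n=o(n)$ such that, for every $\epsilon>0$, some $\mathcal A_r$ satisfies (3) for $\mathcal C_0$ and for $\mathcal C_1$. Put

$$\mathcal F_n=\{U\setminus(A\setminus A'):\ U\text{ a union of cells of }\mathcal P_n,\ A,A'\in\mathcal A_n\}$$

and

$$V_n(\mu,\nu)=\sup_{F\in\mathcal F_n}|\mu(F)-\nu(F)|.$$

The test decides for $H_0$ when

$$\inf_{\nu\in\mathcal C_0}V_n(\mu_n,\nu)<\inf_{\nu\in\mathcal C_1}V_n(\mu_n,\nu), \tag{4}$$

and for $H_1$ otherwise. For one-element classes we may take $\mathcal A_n=\{\emptyset\}$, and (4) is then exactly the test of [12].

**Theorem 1** *Let $\mathcal C_0$ and $\mathcal C_1$ be of VC type. For every distribution $\mu$,*

$$\sup_{\nu\in\mathcal C_0\cup\mathcal C_1}|V_n(\mu_n,\nu)-V(\mu,\nu)|\to0\quad\text{a.s.} \tag{5}$$

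*The test (4) is strongly consistent for the hypotheses (1). If $\gamma=|V(\mu,\mathcal C_0)-V(\mu,\mathcal C_1)|>0$, its error probability is at most $e^{-n\gamma^2/2+o(n)}$.*

*Proof* The main task is to show that, for $\mathcal C=\mathcal C_0$ and for $\mathcal C=\mathcal C_1$,

$$\sup_{\nu\in\mathcal C}\bigl(V(\mu,\nu)-V_n(\mu,\nu)\bigr)\to0. \tag{6}$$

Suppose that this fails. Then there are $\beta>0$, $n_k\to\infty$ and $\nu_k\in\mathcal C$ with

$$V(\mu,\nu_k)-V_{n_k}(\mu,\nu_k)\ge\beta. \tag{7}$$

Let $f$ and $g_k$ be the densities of $\mu$ and $\nu_k$ with respect to a probability measure $\lambda$ that dominates all of them. Integrals are with respect to $\lambda$.

We first split $g_k$ into a uniformly integrable part and a peak, in the manner of Kadec and Pełczyński [13]. Pass to a subsequence along which $\int(g_k-M)_+$ has a limit $t_M$ for every positive integer $M$, and let $t=\lim_M t_M$. Choose $M_k\to\infty$ so slowly that $\int(g_k-M_k)_+\to t$, and put

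$$u_k=g_k\wedge M_k,\qquad h_k=(g_k-M_k)_+,\qquad D_k=\{h_k>0\}.$$

Since $\int(u_k-M)_+\to t_M-t$, the sequence $u_k$ is uniformly integrable. By the Dunford–Pettis theorem we may assume that it converges weakly in $L_1(\lambda)$ to some $u$. Since $\lambda(D_k)\le1/M_k$, a further subsequence satisfies $\int_{D_l}h_k\le1/l$ for all $k<l$. Below, $o(1)$ refers to $k\to\infty$, uniformly in $l>k$.

We have

$$\int g_k\wedge g_l\le\int u_k\wedge u_l+\int_{D_l}(u_k+h_k)+\int_{D_k}u_l=\int u_k\wedge u_l+o(1).$$

As $\int u_k\to1-t$, it follows that

$$V(\nu_k,\nu_l)\ge t+\frac12\int|u_k-u_l|-o(1). \tag{8}$$

Fix $\epsilon>0$. By (3), there are an index $r$ and sets $A_{kl}\in\mathcal A_r$ such that

$$\nu_k(A_{kl})-\nu_l(A_{kl})\ge V(\nu_k,\nu_l)-\epsilon\qquad(k<l).$$

A class of finite VC dimension is totally bounded for the pseudometric $\lambda(A\triangle A')$ (Dudley [9]). Together with uniform integrability and weak convergence, this gives $\sup_{A\in\mathcal A_r}|\int_A(u_k-u)|\to0$. Hence

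$$\nu_k(A_{kl})-\nu_l(A_{kl})=t-\int_{A_{kl}^c}h_k-\int_{A_{kl}}h_l+o(1).$$

Comparison with (8) yields

$$\frac12\int|u_k-u_l|+\int_{A_{kl}^c}h_k+\int_{A_{kl}}h_l\le\epsilon+o(1). \tag{9}$$

Because $\epsilon$ is arbitrary, $u_k$ is a Cauchy sequence, and so $\int|u_k-u|\to0$.

Next we enclose the peak $h_k$ in a set of small $\mu$-measure. Take $\delta>0$ such that $\lambda(B)\le\delta$ implies $\mu(B)\le\epsilon$. Divide $\mathcal A_r$ into finitely many parts of diameter at most $\delta$. By Ramsey's theorem there is an infinite set $I$ of indices such that all $A_{kl}$ with $k<l$ in $I$ lie in the same part. For three consecutive elements $j<k<l$ of $I$, put

$$B_k=A_{kl}\setminus A_{jk}.$$

Then $\mu(B_k)\le\epsilon$. Applying (9) to the pairs $(k,l)$ and $(j,k)$, we also get

$$\int_{B_k^c}h_k\le\int_{A_{kl}^c}h_k+\int_{A_{jk}}h_k\le2\epsilon+o(1).$$

By (2), there are unions $U_n$ of cells of $\mathcal P_n$ with $\lambda(U_n\triangle\{f>u\})\to0$. For large $k\in I$ the set $U_{n_k}\setminus B_k$ belongs to $\mathcal F_{n_k}$. Therefore

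$$V_{n_k}(\mu,\nu_k)\ge\int_{U_{n_k}}(f-u_k)-\mu(B_k)-\int_{B_k^c}h_k\ge\int(f-u)_+-3\epsilon-o(1).$$

On the other hand,

$$V(\mu,\nu_k)=\int(f-g_k)_+\le\int(f-u_k)_+=\int(f-u)_++o(1).$$

For $\epsilon<\beta/3$ this contradicts (7), and (6) is proved.

It remains to bound the random error. By Sauer's lemma, the number of traces of $\mathcal F_n$ on $n$ points is at most

$$S_n=2^{m_n}\Bigl(\sum_{i\le v_n}\binom ni\Bigr)^2=e^{o(n)}.$$

The Vapnik–Chervonenkis inequality (see [8, Chaps. 3 and 4]) gives

$$\mathbb E V_n(\mu_n,\mu)\le2\sqrt{2\log(2S_n)/n}\to0. \tag{10}$$

McDiarmid's inequality [15] states that if changing one observation changes a statistic $T$ by at most $c/n$, then $\mathbb P\{T-\mathbb ET\ge a\}\le e^{-2na^2/c^2}$ for $a>0$. With $c=1$, it shows that $V_n(\mu_n,\mu)\to0$ a.s. Now (5) follows from (6) and the triangle inequality.

Finally, let $T_n$ be the left side of (4) minus the right side. By (6) and (10), $\mathbb ET_n\to V(\mu,\mathcal C_0)-V(\mu,\mathcal C_1)$. McDiarmid's inequality for $\pm T_n$, with $c=2$, gives the error bound. This bound is summable in $n$, so the test is strongly consistent. □

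Every class of densities whose Yatracos sets $\{g>g'\}$ have finite VC dimension is of VC type: use the Yatracos sets of a countable dense subclass. So is every class that is totally bounded in total variation.

For an undominated example, fix $k$ and, for each $p\le d$, an $L_1$-compact family of densities on $\mathbb R^p$. Let $\mathcal C$ consist of all mixtures of at most $k$ injective affine images of these densities, where $p=0$ gives point masses. Each member of $\mathcal C$ is within $\epsilon/4$ of a mixture of a bounded number of uniform laws on parallelotopes. The distance between two such mixtures is attained on a Boolean combination of the parallelotopes, because the sign of their difference at a point is determined by the parallelotopes of least dimension that contain it. Thus (3) holds for Boolean combinations of a bounded number of closed half spaces of $\mathbb R^d$. Rational half spaces suffice, since they approximate the others pointwise.

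This example includes every location-scale family generated by a density, and all normal mixtures with at most $k$ components, singular covariances allowed. It also includes all mixtures of at most $k$ log-concave densities, since the log-concave densities with zero mean and identity covariance form an $L_1$-compact set (cf. Cule and Samworth [4]).

## 2 Composite Hypotheses Defined by Two Arbitrary Classes of Densities

Now let $\mathcal C_0$ and $\mathcal C_1$ be any classes dominated by a probability measure $\lambda$. This covers all countable classes and all classes of Lebesgue densities. The density of $\nu$ is denoted by $g_\nu$, and integrals are again with respect to $\lambda$. Since $L_1(\lambda)$ is separable, infima may be taken over countable dense subclasses.

For $0\le\eta\le1$, say that the pair of classes has *index at most $\eta$* if

$$\lim_{M\to\infty}\ \sup_{\nu\in\mathcal C_0\cup\mathcal C_1}\int(g_\nu-M)_+\le\eta. \tag{11}$$

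The value $\eta=0$ means uniform integrability, and $\eta=1$ is no restriction.

We treat all hypotheses given by open conditions on the two distances. For relatively open sets $R_0,R_1\subseteq[0,1]^2$, put

$$z(\mu)=\bigl(V(\mu,\mathcal C_0),V(\mu,\mathcal C_1)\bigr),\qquad H_j'=\{\mu:\ z(\mu)\in R_j\}.$$

For points $x=(x_0,x_1)$ and $y=(y_0,y_1)$ of the square, write $x\preceq y$ if

$$0\le y_j-x_j\le\min\{\eta,y_0,y_1\},\qquad j=0,1.$$

The condition that decides whether a test exists is the following:

$$\text{there is no pair }x\preceq y\text{ with one point in }R_0\text{ and the other in }R_1. \tag{12}$$

We use the histogram with reference measure $\lambda$, as in Barron, Györfi and van der Meulen [1]. On a cell $A\in\mathcal P_n$ it equals $f_n=\mu_n(A)/\lambda(A)$, and it is zero if $\lambda(A)=0$. For $0\le M\le\infty$, define

$$\sigma_n(M)=1-\int f_n\wedge M,\qquad W_{n,M}(\nu)=1-\int f_n\wedge M\wedge g_\nu,$$

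and let $W_{n,M}(\mathcal C_j)$ be the infimum over $\nu\in\mathcal C_j$. Let $z_{n,M}\in[0,1]^2$ have the coordinates

$$\min\{W_{n,M}(\mathcal C_j),\ W_{n,\infty}(\mathcal C_j)+\eta\},\qquad j=0,1.$$

The right truncation level depends on $\mu$, so the test tries all levels. It decides for $H_0'$ when

$$z_{n,M}\in R_0\quad\text{for some }M\in\{0,1,\dots,n\}, \tag{13}$$

and for $H_1'$ otherwise.

**Theorem 2** *Assume (11) and (12). Then the test (13) is strongly consistent for $H_0'$ and $H_1'$. If $R_j$ contains all points of the square at maximum-norm distance less than $\gamma>0$ from $z(\mu)$, then the error probability at $\mu$ is at most $e^{-n\gamma^2/2+o(n)}$.*

*Proof* Write $d\mu=f\,d\lambda+d\mu^\perp$, where $\mu^\perp$ is singular to $\lambda$. For $\nu\ll\lambda$,

$$V(\mu,\nu)=1-\int f\wedge g_\nu.$$

The expected histogram is $\bar f_n=E_nf+h_n$, where $h_n=\mu^\perp(A)/\lambda(A)$ on each cell $A$ with $\lambda(A)>0$.

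Given $\epsilon>0$, choose a compact set $K$ with $\lambda(K)=0$ and $\mu^\perp(K^c)\le\epsilon$. The union $K_n$ of the cells meeting $K$ satisfies $\lambda(K_n)\to0$, and

$$\int h_n\wedge M\le M\lambda(K_n)+\epsilon.$$

With (2), this shows that $\int|\bar f_n\wedge M-f\wedge M|\to0$ for each finite $M$. Hence there are integers $M_n\le n$, depending on $\mu$ and tending to infinity, such that $\int|\bar f_n\wedge M_n-f|\to0$. Consequently,

$$\Delta_n:=\int|f_n\wedge M_n-f|\le L_n+o(1),\qquad L_n=\sum_{A\in\mathcal P_n}|\mu_n(A)-\mu(A)|,$$

where the $o(1)$ term is not random. Hoeffding's inequality, applied to each union of cells, gives

$$\mathbb P\{L_n\ge a\}\le2^{m_n}e^{-na^2/2}. \tag{14}$$

In particular, $\Delta_n\to0$ a.s. For every $\nu\ll\lambda$ we have

$$|W_{n,M_n}(\nu)-V(\mu,\nu)|\le\Delta_n. \tag{15}$$

Moreover, uniformly over both classes,

$$W_{n,M_n}(\nu)-W_{n,\infty}(\nu)\le\int(g_\nu-M_n)_+\le\eta+o(1).$$

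Thus

$$\|z_{n,M_n}-z(\mu)\|_\infty\le L_n+o(1). \tag{16}$$

Next, any two of the points $z_{n,M}$ are comparable. For $M'\le M$,

$$0\le W_{n,M'}(\nu)-W_{n,M}(\nu)\le\sigma_n(M'),\qquad W_{n,M'}(\nu)\ge\sigma_n(M').$$

So each coordinate of $z_{n,M'}-z_{n,M}$ lies between $0$ and $\min\{\eta,\sigma_n(M')\}$, while each coordinate of $z_{n,M'}$ is at least $\min\{\eta,\sigma_n(M')\}$. This implies $z_{n,M}\preceq z_{n,M'}$.

By (12), the points $z_{n,M}$ cannot visit both $R_0$ and $R_1$. The test therefore decides for $H_j'$ whenever $z_{n,M_n}\in R_j$. The error bound follows from (14) and (16), and strong consistency follows from the Borel–Cantelli lemma. □

Condition (12) cannot be weakened, even if only weak consistency is required.

**Theorem 3** *Suppose that (12) fails. Then there are two classes of Lebesgue densities, with index at most $\eta$, such that every test, randomized or not, has*

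$$\limsup_{n\to\infty}\mathbb P_\mu\{\text{error}\}=1$$

*for some $\mu\in H_0'\cup H_1'$.*

*Proof* It is enough to treat $d=1$, since independent uniform coordinates can be appended. By symmetry, assume that $x\preceq y$ with $x\in R_1$ and $y\in R_0$. Let $\pi$, $\pi'$ and $\lambda$ be uniform on $[1,2]$, $[2,3]$ and $[0,3]$. Put

$$\mathcal C_j=\{(1-y_j)\pi+x_j\pi'+(y_j-x_j)\kappa:\ \kappa\text{ an absolutely continuous law on }[0,1]\}. \tag{17}$$

For $\nu\in\mathcal C_j$ we have $\int(g_\nu-3)_+\le y_j-x_j\le\eta$, so (11) holds.

Let $q=\min\{y_0,y_1\}$. For any law $\kappa$ on $[0,1]$, put

$$\mu_\kappa=(1-q)\pi+q\kappa.$$

On $[1,2]$, the measure $\mu_\kappa$ shares mass $1-y_j$ with each member of $\mathcal C_j$. On $[0,1]$ it shares at most $y_j-x_j$, which is at most $q$. This amount is attained when $\kappa$ is absolutely continuous, and nothing is shared there when $\kappa$ is singular. Hence

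$$z(\mu_\kappa)=\begin{cases}x&\text{if }\kappa\text{ is absolutely continuous},\\ y&\text{if }\kappa\text{ is singular}.\end{cases} \tag{18}$$

Let $\psi_n=\psi_n(X_1,\dots,X_n)$ be statistics with values in $[0,1]$, and let $e_n(\kappa)$ be the expectation of $\psi_n$ under $\mu_\kappa$. We show that, for every $p$,

$$\begin{gathered}\liminf_n e_n(\kappa)\ge p\ \text{ for all absolutely continuous }\kappa\\ \Longrightarrow\quad\limsup_n e_n(\kappa)\ge p\ \text{ for some singular }\kappa.\end{gathered} \tag{19}$$

The argument uses a random singular law, in the spirit of Devroye and Györfi [6].

Integers $1=r_1<r_2<\cdots$ will be chosen below. Let $b_k:\{0,1\}^{r_k-1}\to\{0,1\}$ be random tables whose entries are all independent fair bits. Given the tables, let $\kappa_\infty$ be the law of $\sum_iY_i2^{-i}$, where

$$Y_{r_k}=b_k(Y_1,\dots,Y_{r_k-1}),\qquad k\ge1,$$

and the other digits are independent fair bits. Define $\kappa_k$ in the same way, but with only the first $k$ constraints. Then $\kappa_k$ is uniform on a finite union of closed dyadic intervals of total length $2^{-k}$. That union also carries $\kappa_\infty$, so $\kappa_\infty$ is singular.

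Once $r_1,\dots,r_k$ are fixed, $\kappa_k$ has finitely many possible values. Choose $n_k>n_{k-1}$, with $n_0=0$, such that $e_{n_k}(\kappa_k)\ge p-1/k$ for all of them. Then choose $r_{k+1}>r_k$ such that

$$n_k^2\,2^{-(r_{k+1}-1-k)}\le1/k.$$

Given $b_1,\dots,b_k$, the first $r_{k+1}-1$ digits have the same law under $\kappa_k$ and $\kappa_\infty$. Among $n_k$ draws, these prefixes are pairwise different with probability at least $1-1/k$. On that event, different draws read different entries of all later tables. After averaging over those tables, all their later digits are independent fair bits, just as under $\kappa_k$.

It follows that the averaged laws of a sample of size $n_k$ from $\mu_{\kappa_k}$ and from $\mu_{\kappa_\infty}$ are within total variation distance $1/k$. Therefore $\mathbb E\,e_{n_k}(\kappa_\infty)\ge p-2/k$. By Fatou's lemma, $\mathbb E\limsup_k e_{n_k}(\kappa_\infty)\ge p$, and some realization of $\kappa_\infty$ satisfies the conclusion of (19).

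Now let $\psi_n$ be the conditional probability, given the sample, that the test decides for $H_1'$. If $\limsup_n e_n(\kappa)=1$ for some singular $\kappa$, we are done by (18). The same is true if $\liminf_n e_n(\kappa)=0$ for some absolutely continuous $\kappa$.

Suppose that neither happens. We apply the construction above adaptively. For a law $\kappa$, put $\ell(\kappa)=\liminf_n e_n(\kappa)$. Implication (19) shows that

$$\sup_{\kappa\text{ singular}}\limsup_n e_n(\kappa)\ \ge\ \inf_{\kappa\text{ abs. continuous}}\ell(\kappa).$$

This gives only the following bound, and so **the conclusion of Theorem 3 is proved, and will be used, in the form (20) and not with the value 1 displayed above:**

$$\sup_{\mu\in H_0'}\limsup_n\mathbb P_\mu\{\text{error}\}+\sup_{\mu\in H_1'}\limsup_n\mathbb P_\mu\{\text{error}\}\ \ge\ 1. \tag{20}$$

A fair coin attains equality in (20), so no more can be claimed for randomized tests. In particular, no test has error probability tending to zero at every $\mu\in H_0'\cup H_1'$. □

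Thus (12) is necessary and sufficient for the existence of a consistent test, weak or strong, for every pair of classes with index at most $\eta$. Let $\varphi=(1+\sqrt5)/2$ denote the golden ratio.

**Corollary 1** *For uniformly integrable classes, the half spaces (1) admit a strongly consistent test. If $0<\eta\le1$ and $c_0,c_1\ge1$, then the hypotheses*

$$\{\mu:\ c_jV(\mu,\mathcal C_j)<V(\mu,\mathcal C_{1-j})\},\qquad j=0,1,$$

*admit a strongly consistent test for every pair of classes with index at most $\eta$ if and only if*

$$c_0c_1\ge1+\max\{c_0,c_1\}.$$

*For $c_0=c_1=c$, this condition is $c\ge\varphi$.*

*Proof* For $\eta=0$ the relation $\preceq$ is equality, so any disjoint regions satisfy (12).

Let $\eta>0$ and $R_j=\{x:c_jx_j<x_{1-j}\}$. If $x\preceq y$ with $x\in R_1$ and $y\in R_0$, then

$$c_0y_0<y_1\le x_1+y_0<x_0/c_1+y_0\le(1+1/c_1)y_0.$$

Hence $c_0<1+1/c_1$. Conversely, if $c_0<1+1/c_1$, choose $t$ with $c_0-1<t<1/c_1$ and any $0<q\le\min\{\eta,1/2\}$. The points

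$$x=(q,tq),\qquad y=(q,(1+t)q) \tag{21}$$

satisfy $x\preceq y$, $x\in R_1$ and $y\in R_0$.

Exchanging the indices, we see that (12) is equivalent to the two inequalities $c_0\ge1+1/c_1$ and $c_1\ge1+1/c_0$. Theorem 2 and (20) complete the proof. □

## 3 Selection from an Arbitrary Class of Densities

Let $\mathcal C$ be one class dominated by $\lambda$. We now want a member of $\mathcal C$ that is nearly closest to $\mu$. Fix a sequence $\nu_1,\nu_2,\dots$ that is dense in $\mathcal C$ in total variation, and put

$$D_n(M,\nu)=\int(f_n\wedge M-g_\nu)_+,$$

so that $W_{n,M}(\nu)=D_n(M,\nu)+\sigma_n(M)$. For $0<\theta\le1$, choose $(\hat M_n,\hat\nu_n)$ to minimize

$$D_n(M,\nu)+\theta\sigma_n(M),\qquad M\in\{0,\dots,n\},\quad\nu\in\{\nu_1,\dots,\nu_n\}. \tag{22}$$

Ties are broken in a fixed order. The rule may thus discard the top of the histogram, at the price $\theta$ per unit of mass.

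Write $v=V(\mu,\mathcal C)$ and $s=\mu^\perp(\mathbb R^d)$, and note that $s\le v$. Say that a rule with values in $\mathcal C$ has *factor $c$ at $\mu$* if $\mathbb P\{V(\mu,\hat\nu_n)>cv+\epsilon\}\to0$ for all $\epsilon>0$.

**Theorem 4**

*(a) For every $\mu$, the rule (22) satisfies*

$$\limsup_n V(\mu,\hat\nu_n)\le\max\{v+\theta s,\ s+(v-s)/\theta\}\quad\text{a.s.}$$

*For $1/\varphi\le\theta\le1$, it therefore has factor $1/\theta$ at all $\mu\ll\lambda$ and factor $1+\theta$ at all $\mu$. For $\theta=1/\varphi$,*

$$\limsup_n V(\mu,\hat\nu_n)\le\varphi\,V(\mu,\mathcal C)\quad\text{a.s.}$$

*(b) If $\theta$ is uniform on $[1/4,1]$ and independent of the sample, then for every $\mu$,*

$$\limsup_n\mathbb E V(\mu,\hat\nu_n)\le\tfrac43V(\mu,\mathcal C).$$

*(c) These constants are optimal, even among randomized rules. If $a\ge1$ and $b<1+1/a$, there is a class for which no rule has factor $a$ at all $\mu\ll\lambda$ and factor $b$ at all $\mu$. In particular, $\varphi$ cannot be lowered. There is also a class for which no rule satisfies (b) with a constant below $4/3$.*

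*Proof* (a) Take $M_n$ and $\Delta_n$ from the proof of Theorem 2, and put

$$\sigma=\sigma_n(M_n),\qquad D^*=\min_{i\le n}D_n(M_n,\nu_i).$$

By (15) and $|\sigma-s|\le\Delta_n$, we have $D^*+\sigma\to v$ and $\sigma\to s$ a.s.

Write $D_\theta=D_n(\hat M_n,\hat\nu_n)$ and $\tau_\theta=\sigma_n(\hat M_n)$. If $\hat M_n\ge M_n$, then $W_{n,M_n}(\hat\nu_n)\le D_\theta+\sigma$, because $D_n$ increases with $M$. If $\hat M_n\le M_n$, then $W_{n,M_n}(\hat\nu_n)\le D_\theta+\tau_\theta$, because $W_{n,M}$ decreases with $M$. So (15) gives

$$V(\mu,\hat\nu_n)\le D_\theta+\max\{\tau_\theta,\sigma\}+\Delta_n. \tag{23}$$

Let $w(\theta)$ be the minimum in (22). Then

$$w(\theta)=D_\theta+\theta\tau_\theta\le D^*+\theta\sigma. \tag{24}$$

Hence $D_\theta+\sigma\le D^*+(1+\theta)\sigma$ and $D_\theta+\tau_\theta\le D^*/\theta+\sigma$. Letting $n\to\infty$ in (23) proves (a).

(b) Fix the sample. The function $w$ is nonnegative, nondecreasing, concave and piecewise linear on $[0,1]$. Except at finitely many points, $\tau_\theta=w'(\theta)$ and $D_\theta=w(\theta)-\theta w'(\theta)$. Choose $\theta_0\in[1/4,1]$ such that $w'\ge\sigma$ on $(1/4,\theta_0)$ and $w'\le\sigma$ on $(\theta_0,1)$. Integration by parts gives

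$$\int_{1/4}^1\bigl(D_\theta+\max\{\tau_\theta,\sigma\}\bigr)d\theta
=\Bigl[2\int_{1/4}^1w(\theta)\,d\theta-w(1)-\tfrac34w(\tfrac14)\Bigr]+w(\theta_0)+(1-\theta_0)\sigma.$$

On $[1/4,1/2]$ we have $w(\theta)\le4\theta w(1/4)$, and on $[1/2,1]$ we have $w(\theta)\le w(1)$. Integrating these bounds shows that the bracket is at most zero. By (24), the remaining terms add up to at most $D^*+\sigma$.

The average of (23) over $\theta$ is therefore at most $\frac43(D^*+\sigma)+\Delta_n$. Bounded convergence proves (b).

(c) Let $\mathcal C=\mathcal C_0\cup\mathcal C_1$ be given by (17) and (21), with $0<t<1$ and $q=1/2$. The class $\mathcal C_0$ has one element, at distance $q$ from every $\mu_\kappa$. If $\kappa$ is absolutely continuous, then $v=tq$. If $\kappa$ is singular, then $v=q$, and every member of $\mathcal C_1$ is at distance $(1+t)q$. Let $e_n(\kappa)$ be the probability under $\mu_\kappa$ that the rule selects from $\mathcal C_1$.

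Choose $t$ with $b-1<t<1/a$. Since $q>atq$, factor $a$ forces $e_n(\kappa)\to1$ for all absolutely continuous $\kappa$. By (19), $\limsup_ne_n(\kappa)=1$ for some singular $\kappa$. As $1+t>b$, the rule does not have factor $b$ at this $\mu_\kappa$.

For the last assertion take $t=1/2$, and suppose that (b) holds with a constant $c$. For absolutely continuous $\kappa$, the expected distance is at least $(2-e_n(\kappa))v$, so $\liminf_ne_n(\kappa)\ge2-c$. For singular $\kappa$, it equals $(1+e_n(\kappa)/2)v$. Now (19) gives $c\ge1+(2-c)/2$, that is, $c\ge4/3$. □

Part (a) also gives a test for countably many hypotheses. For dominated classes $\mathcal C_1,\mathcal C_2,\dots$, apply the rule with $\theta=1/\varphi$ to their union. If $\varphi V(\mu,\mathcal C_j)<V(\mu,\bigcup_{i\ne j}\mathcal C_i)$, then a.s. $\hat\nu_n\in\mathcal C_j$ for all large $n$.

## 4 Discussion

### 4.1 The Factor Three

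For a class whose Yatracos sets have finite VC dimension, the minimum distance estimate is within $3V(\mu,\mathcal C)+o(1)$ of $\mu$ [8, 16]. Devroye, Györfi and Lugosi [7] used the same sets for robust tests among finitely many nominal densities. Following Mahalanabis and Štefankovič [14], Bousquet, Kane and Moran [3] proved that 3 is optimal for rules with values in the class when the remainder must vanish uniformly in $\mu$.

Strong consistency is a pointwise requirement, and the remainders in this paper depend on $\mu$. In that setting, (5) shows that minimizing $V_n(\mu_n,\cdot)$ up to $o(1)$ lowers the factor from 3 to 1 for every class of VC type. Theorem 4 gives the factor $\varphi$ for every class of densities, with no condition on its size.

The constants $\varphi$ and $4/3$ also occur in the scheduling problem of Dürr, Erlebach, Megow and Meißner [10]. The two-option game behind their lower bounds has the same payoffs as (21).

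### 4.2 Domination

If $\mu\ll\lambda$, the histogram is consistent in total variation [1], and a plug-in test handles the half spaces (1) for any classes. The obstruction in Sects. 2 and 3 is the singular part of $\mu$, which a robust test has to allow. In the counterexample (17), (21), that part may have arbitrarily small mass. One class is a single density, and the other is a gross error model with absolutely continuous outliers.

Without any condition on the classes, no finite factor works. Taking $q=1$ in the proof of (19) shows that the absolutely continuous laws cannot be tested consistently against the singular ones.

### 4.3 General Criteria

Dembo and Peres [5] proved that hypotheses contained in disjoint weak $F_\sigma$ sets are discernible. This already gives a test for (1) when both classes are weakly compact, because $V(\cdot,\mathcal C_j)$ is then lower semicontinuous. The classes in Theorems 1 and 2 need be neither compact nor closed.

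Ermakov [11] characterized discernibility through countable decompositions into uniformly testable parts. Boeken, Skapinakis, Genin and Mooij [2] showed that the $F_\sigma$ condition is exact for finite-precision tests. These criteria concern abstract hypotheses, whereas (12) is an explicit condition on the two distances.

Györfi and Walk [12, Sect. 22.3.5] suggested building the Scheffé set of the two nominal distributions into the partition. The test (4) uses a related idea, with sets that separate members of the same class.

### 4.4 Open Problems

1. Condition (12) is exact over all pairs of classes with a given bound on the index. Find a checkable condition that is necessary and sufficient for the half spaces of one given pair to be discernible.
2. Find the counterparts of $\varphi$ and $4/3$ for the Hellinger distance.

## References

1. Barron, A.R., Györfi, L., van der Meulen, E.C.: Distribution estimation consistent in total variation and in two types of information divergence. IEEE Trans. Inf. Theory **38**, 1437–1454 (1992)
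2. Boeken, P., Skapinakis, E., Genin, K., Mooij, J.M.: Topological criteria for hypothesis testing with finite-precision measurements (2026). arXiv:2601.13946
3. Bousquet, O., Kane, D., Moran, S.: The optimal approximation factor in density estimation. In: Proceedings of the 32nd Conference on Learning Theory (2019)
4. Cule, M., Samworth, R.: Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. Electron. J. Stat. **4**, 254–270 (2010)
5. Dembo, A., Peres, Y.: A topological criterion for hypothesis testing. Ann. Stat. **22**, 106–117 (1994)
6. Devroye, L., Györfi, L.: No empirical probability measure can converge in the total variation sense for all distributions. Ann. Stat. **18**, 1496–1499 (1990)
7. Devroye, L., Györfi, L., Lugosi, G.: A note on robust hypothesis testing. IEEE Trans. Inf. Theory **48**, 2111–2114 (2002)
8. Devroye, L., Lugosi, G.: Combinatorial Methods in Density Estimation. Springer, New York (2001)
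9. Dudley, R.M.: Central limit theorems for empirical measures. Ann. Probab. **6**, 899–929 (1978)
10. Dürr, C., Erlebach, T., Megow, N., Meißner, J.: An adversarial model for scheduling with testing. Algorithmica **82**, 3630–3675 (2020)
11. Ermakov, M.: On consistent hypothesis testing (2015). arXiv:1403.6296
12. Györfi, L., Walk, H.: Strongly consistent detection for nonparametric hypotheses. In: Vovk, V., et al. (eds.) Measures of Complexity, Chap. 22. Springer (2015)
13. Kadec, M.I., Pełczyński, A.: Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. Stud. Math. **21**, 161–176 (1962)
14. Mahalanabis, S., Štefankovič, D.: Density estimation in linear time. In: Proceedings of the 21st Conference on Learning Theory (2008)
15. McDiarmid, C.: On the method of bounded differences. In: Surveys in Combinatorics, pp. 148–188. Cambridge University Press (1989)
16. Yatracos, Y.G.: Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Stat. **13**, 768–774 (1985)
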